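\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{\bf On the Optimality of Rank-Based Spectral Clustering under Generalized Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $g$-mixture, each coordinate of a Gaussian mixture is observed through an unknown increasing transformation. For $n$ observations in dimension $p$, Zhang, Wang, Zhou and Zou bound the error of spectral clustering by a multiple of $C_g^2(1+p/n)/R_{\min}^2$, where $R_{\min}$ is the latent separation and $C_g$ measures the distortion. We show that a rank-based version of their method has error at most $C\exp\{-cR_{\min}^4/(R_{\min}^2+p/n)\}$ for all $n$, all $p$ and all transformations, with no moment or smoothness condition. One refinement step then attains the exact exponent of the Gaussian problem. This exponent is $R_{\min}^2/8$ when $p=o(n)$. We also determine it when $p$ is polynomial in $n$ and the latent correlation matrix is approximately sparse. In both cases the unknown transformations leave the exact recovery threshold unchanged. Far above that threshold, they can strictly lower the optimal exponent.
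\end{abstract}

\noindent{\it Keywords:} Exact recovery, $g$-mixture models, Minimax rate, Ranks, Spectral clustering

\section{Introduction}

For Gaussian mixtures, the accuracy of spectral clustering and its refinements is known precisely. Let $R_{\min}$ be the smallest Mahalanobis distance between two of the $K$ centers. With isotropic noise and moderate dimension, the optimal misclustering rate is $\exp\{-(1+o(1))R_{\min}^2/8\}$ \citep{lu}, and spectral methods attain it \citep{loffler,abbe,loo}. In high dimension the exponent has order $R_{\min}^4/(R_{\min}^2+p/n)$ \citep{giraud,ndaoud}. The exact recovery threshold is due to \citet{ndaoud} for two clusters and to \citet{chenyang} for clusters of equal size. A recent preprint \citep{sharp} finds the sharp exponent for isotropic clusters of unequal sizes. With an unknown common covariance, \citet{chenzhang} attain the exponent $R_{\min}^2/8$ when $Kp=O(\sqrt n)$; see also \citet{davis}. When $p\gg n$, an unstructured covariance can put the Bayes rate out of reach \citep{huanggu}.

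Much less is known when the Gaussian mixture is seen only through unknown monotone transformations of its coordinates. \citet{source} study spectral clustering of the raw data in this model. Their Theorem 2.1 states that, with probability $1-O(n^{-1})$, the fraction of misclustered points is at most
\begin{equation}\label{eq:old}
16C_g^2c_\Sigma^2\,\frac{1+p/n}{R_{\min}^2}.
\end{equation}
Here $c_\Sigma$ bounds the latent covariance and its inverse, and $C_g$ is a ratio of averaged derivatives of the inverse transformations. They assume $4+\delta$ moments and absolutely continuous inverse transformations. For the same model, the CESME algorithm of \citet{cesme} has excess risk $O(s\log(np)/n)$ when the discriminant vectors are $s$-sparse, $s=o(\sqrt{n/\log p})$, the same moment condition holds and the initialization is accurate enough.

There is a wide gap between \eqref{eq:old} and the Gaussian theory. The bound is polynomial in $R_{\min}$. It needs $R_{\min}^2\gg p/n$, where Gaussian methods need $R_{\min}^2\gg\sqrt{p/n}$. It also depends on $C_g$, which can be made arbitrarily large by changing the unit of one feature. This paper removes all three losses.

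\subsection{The $g$-mixture framework and our contributions}

The pairs $(X_i,z_i)$, $i\le n$, are independent, with $\PP(z_i=k)=\lambda_k$ for $k\le K$ and
\begin{equation}\label{eq:model}
\big(g_1(X_{i1}),\dots,g_p(X_{ip})\big)^\top\mid z_i=k\ \sim\ \cN(\mu_k,\Sigma).
\end{equation}
Each $g_\ell$ is strictly increasing and otherwise arbitrary. Only the $X_i$ and $K\ge2$ are known. The loss is $\cL(\wh z)=\min_\pi n^{-1}\sum_i1\{\pi(\wh z_i)\ne z_i\}$, with $\pi$ ranging over permutations of the labels.

Put $\sigma_\ell^2=\Sigma_{\ell\ell}$, $Y_{i\ell}=g_\ell(X_{i\ell})/\sigma_\ell$ and $\theta_{k\ell}=\mu_{k\ell}/\sigma_\ell$. Then $Y_i=\theta_{z_i}+W_i$, where $W_i\sim\cN(0,\Gamma)$ and $\Gamma$ is a correlation matrix. Define
\[
R_{jk}=\|\Gamma^{-1/2}(\theta_j-\theta_k)\|,\qquad
r_{jk}^2=\sum_{\ell=1}^p\min\{(\theta_{j\ell}-\theta_{k\ell})^2,1\},
\]
and let $R_{\min}$ and $r_{\min}$ be the minima over $j\ne k$.

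\begin{condition}\label{c1}
$\min_k\lambda_k\ge c_\lambda>0$ and $\Gamma\preceq\kappa I$.
\end{condition}
\begin{condition}\label{c2}
$\Gamma\succeq\kappa^{-1}I$ and $\max_{j,k,\ell}|\theta_{j\ell}-\theta_{k\ell}|\le B$, where $B\ge1$.
\end{condition}

Both conditions follow from the assumptions behind \eqref{eq:old}. Those include $\lambda_k\ge c_\lambda$, $c_\Sigma^{-1}I\preceq\Sigma\preceq c_\Sigma I$ and the normalization $\sigma_\ell^2+\sum_k\lambda_k\mu_{k\ell}^2=1$. They give $c_\Sigma^{-1}\le\sigma_\ell^2\le1$ and $\mu_{k\ell}^2\le1/c_\lambda$, so one can take $\kappa=c_\Sigma^2$ and $B=2\sqrt{c_\Sigma/c_\lambda}$. Under the two conditions,
\begin{equation}\label{eq:equiv}
R_{jk}^2/(\kappa B^2)\le r_{jk}^2\le\kappa R_{jk}^2 .
\end{equation}

Our first contribution is a nonasymptotic exponential bound that holds in every dimension and does not involve $g$ (Theorem~\ref{thm:main}). The method keeps the self-normalized embedding of \citet{source}. It computes that embedding from ranks, corrects the diagonal of the Gram matrix, and adds a centroid step. Some change of method is necessary, because their algorithm can have polynomial error even when $C_g$ is bounded (Proposition~\ref{prop:limits}).

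Our second contribution is the exact constant in the exponent (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:minimax}). Up to and including the exact recovery threshold, the minimax exponent is the same as for isotropic Gaussian data. The main step is an estimator of $g$ that is uniformly accurate out to tail probabilities of nearly $1/n$, although it is built from labels whose error may vanish arbitrarily slowly. We also show that the agreement with the Gaussian problem can fail once $R_{\min}^2\gg\log n$.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The map $\mathcal H$ sets the diagonal of a matrix to zero. The standard normal density and distribution function are $\phi$ and $\Phi$. A vector $\eps$ is $\sigma^2$-sub-Gaussian if $\E e^{\ip w\eps}\le e^{\sigma^2\|w\|^2/2}$ for all $w$. We put
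\[
\omega=1+\sqrt{p/n}.
\]
Positive constants $c,C$ may change from line to line. They depend only on the constants in the conditions in force and on the tuning constants $\alpha,\nu,M$ below. Note that $K\le1/c_\lambda$.

\section{Spectral clustering with rank-based embedding}

\subsection{Our method}

Ranks within a coordinate do not depend on $g$, so we use them as features. \citet{cape} use entrywise ranks for robust spectral clustering of block-structured matrices. In our model the rank vectors have dependent coordinates, and their covariance varies between clusters. The diagonal of their Gram matrix then has a cluster-dependent bias, which matters when $p\gg n$. Deleting the diagonal leaves a bias that can be of order $p$. We instead replace each diagonal entry by an inner product with a similar observation, simplifying a device of \citet{bunea} and \citet{royer}.

We also use a debiased nearest-centroid rule, in the spirit of the hollowed Lloyd step of \citet{ndaoud}. Given features $v_a$ divided into classes $\wh C_k$ of sizes $N_k$, the \emph{centroid rule} assigns $v$ to a label $k$ that minimizes
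\[
d_k(v)=\frac1{N_k(N_k-1)}\sum_{a,b\in\wh C_k,\ a\ne b}\ip{v-v_a}{v-v_b}.
\]

\begin{algo}[Rank-based spectral clustering]\label{alg:1}
The input is two disjoint index sets $J_1,J_2$ and constants $\alpha>0$, $\nu\ge1$.
\begin{enumerate}
\item Let $\wh F_\ell$ be the empirical distribution function of coordinate $\ell$ on $J_1$. Put $\wh F(x)=(\wh F_\ell(x_\ell))_{\ell\le p}$ and $U_a=\wh F(X_a)$ for $a\in J_2$.
\item Put $G_{ab}=\ip{U_a}{U_b}$ for $a\ne b$. Put $G_{aa}=G_{aa'}$, where $a'$ minimizes $\max_{i\ne a,b}|G_{ai}-G_{bi}|$ over $b\ne a$.
\item Let $\wh V$ hold eigenvectors for the $K$ largest eigenvalues of $G$, and let the diagonal matrix $\wh D^2$ hold the positive parts of those eigenvalues. Cluster the rows of $\wh V\wh D(\wh D^2+\alpha\|\wh D\|^2I)^{-1/2}$ by $K$-means, solved within a factor $\nu$ of the optimal cost. Call the labels $\wt z_a$, $a\in J_2$.
\item Return the rule $\psi^{(0)}$ that applies to $\wh F(x)$ the centroid rule built from $(U_a,\wt z_a)_{a\in J_2}$.
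\end{enumerate}
\end{algo}

The running time is polynomial: for example, trying every set of $K$ rows as centers gives $\nu=2$. Whenever a step of an algorithm is undefined, the algorithm returns a constant rule.

To label the whole sample we \emph{cross-fit}. Split the indices into blocks $I_1,\dots,I_M$ whose sizes differ by at most one. For each $t<M$, learn a rule $\psi_t$ from blocks other than $I_t$ and $I_M$. For Algorithm~\ref{alg:1}, two such blocks serve as $J_1$ and $J_2$. Permute the labels of $\psi_t$ to maximize agreement with $\psi_1$ on $I_M$, much as in \citet{gao}. Then label $I_t$ by $\psi_t$ and $I_M$ by $\psi_1$.

\subsection{Cluster recovery}

\begin{theorem}\label{thm:main}
Assume Condition~\ref{c1} and fix $M\ge4$. Let $\wh z$ be cross-fitted from Algorithm~\ref{alg:1}, and put $S_0=r_{\min}^4/(r_{\min}^2+p/n)$. For all $n$, $p$ and $g$,
\[
\PP\{\cL(\wh z)\le Ce^{-cS_0}\}\ge1-C/n,\qquad
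\E\cL(\wh z)\le Ce^{-cS_0}+Ce^{-cn}.
\]
If Condition~\ref{c2} also holds, the same bounds hold with $R_{\min}$ in place of $r_{\min}$.
\end{theorem}

Thus, for fixed $c_\lambda$ and $c_\Sigma$, the assumptions of \citet{source} allow \eqref{eq:old} to be replaced by
\[
C\exp\Big(-\frac{cR_{\min}^4}{R_{\min}^2+p/n}\Big).
\]
Their moment condition, their smoothness condition and the requirement $C_g<\infty$ can all be dropped. Consistency now needs $R_{\min}^2\gg1+\sqrt{p/n}$ instead of $R_{\min}^2\gg C_g^2(1+p/n)$. By Theorem~\ref{thm:lower}, this separation is necessary even for Gaussian data. No eigengap is assumed, and the centers may be linearly dependent.

\section{Further implications and extensions}

\subsection{Spectral initialization and the sharp exponent}

To obtain the best constant we must estimate both $g$ and $\Gamma$. For $\Gamma$ we need one of two standard regimes. The second is the sparsity class of \citet{bickel}.

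\begin{condition}\label{c3}
Either (a) $p=o(n)$, or (b) $p\le n^\gamma$ and $\max_\ell\sum_{\ell'}|\Gamma_{\ell\ell'}|^q\le s$, for a constant $\gamma$ and known constants $q\in(0,1)$, $s\ge1$.
\end{condition}

Ordinary normal scores do not estimate $g$, because the latent margins are mixtures. CESME inverts the empirical distribution function of each fitted cluster. In the far tails, however, mislabeled points could outnumber correctly labeled ones. We therefore use the labels only to estimate the weights and locations of each latent margin, and we take the tails from the unlabeled sample. Composing ranks with a mixture quantile function is familiar from the fitting of Gaussian mixture copulas \citep{bilgrau}, and clipping the ranks goes back to \citet{liu}.

\begin{algo}[Refinement]\label{alg:2}
Let $J_1,J_2,J_3$ be three of the training blocks and $J_4$ the union of the other $M-5$.
\begin{enumerate}
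\item Run Algorithm~\ref{alg:1} on $(J_1,J_2)$ to obtain $\wh F$, $\wt z$ and $\psi^{(0)}$.
\item On $J_2$, let $\wh\lambda_k$ be the proportion with label $k$. Let $\Phi(\wh\theta_{k\ell})$ be the fraction of that class whose $\ell$th coordinate exceeds the lower median of $(X_{a\ell})_{a\in J_2}$. Put
\[
\wh H_\ell(y)=\sum_k\wh\lambda_k\Phi(y-\wh\theta_{k\ell}),\qquad
\wh g_\ell=\wh H_\ell^{-1}\circ\wh F_\ell^{\,\tau},
\]
where $\wh F_\ell^{\,\tau}$ is $\wh F_\ell$ clipped to $[\tau,1-\tau]$ and $\tau=(\log n)^{3/2}/n$.
\item Put $\wt z_a=\psi^{(0)}(X_a)$ on $J_3\cup J_4$. Let $\wt\Gamma$ be the pooled within-class covariance of $\wh g(X_a)$, $a\in J_3$, with divisor $|J_3|$. In case (a), put $\wh\Gamma=\wt\Gamma$. In case (b), obtain $\wh\Gamma$ by soft-thresholding all entries of $\wt\Gamma$ at the smallest level for which $\max_\ell\sum_{\ell'}|\wh\Gamma_{\ell\ell'}|^q\le s$.
\item Return the rule that applies to $\wh\Gamma^{-1/2}\wh g(x)$ the centroid rule built from $(\wh\Gamma^{-1/2}\wh g(X_a),\wt z_a)_{a\in J_4}$.
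\end{enumerate}
\end{algo}

Define
\[
S=\min_{j\ne k}\frac{R_{jk}^4}{R_{jk}^2+(\lambda_j^{-1}+\lambda_k^{-1})\,p/n},
\]
and let $S_M$ be the same quantity with $(1-5/M)n$ in place of $n$. Then $S_M\ge(1-5/M)S$.

\begin{theorem}\label{thm:sharp}
Consider any sequence of models \eqref{eq:model} that satisfies Conditions~\ref{c1}--\ref{c3} with fixed constants, and suppose $S\to\infty$ as $n\to\infty$. Fix $M\ge6$ and let $\wh z$ be cross-fitted from Algorithm~\ref{alg:2}. Then
\[
\E\cL(\wh z)\le\exp\{-(1-o(1))S_M/8\}+o(1/n).
\]
If $p=o(nR_{\min}^2)$, and in particular in case (a), then $S_M$ can be replaced by $R_{\min}^2$.
\end{theorem}

The transformations may change arbitrarily with $n$, and $S$ may diverge arbitrarily slowly. Neither the centers nor the discriminant vectors need be sparse.

\subsection{Lower bounds and exact recovery}

Fix the weights and put
\[
\beta=\max_{j\ne k}(\lambda_j^{-1}+\lambda_k^{-1}),\qquad S(R)=\frac{R^4}{R^2+\beta p/n}.
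\]
Let $\mathcal G(R)$ consist of the models with these weights, identity transformations, $\Sigma=I$, $B=1$ and $R_{\min}\ge R$. The next result adapts known Gaussian lower bounds \citep{chenzhang,ndaoud,sharp}. We give a proof because our labels are random and our centers are constrained.

\begin{theorem}\label{thm:lower}
(i) In every model satisfying Condition~\ref{c1}, every procedure has $\E\cL(\wh z)\ge c\,\Phi(-R_{\min}/2)-Ce^{-cn}$, even if it knows all the parameters.

(ii) If $p\ge K^2R^2$ and $1\le S(R)=O(\log n)$, then
\[
\inf_{\wh z}\sup_{\mathcal G(R)}\E\cL(\wh z)\ge c\,S(R)^{-1/2}\exp\{-(1+o(1))S(R)/8\}.
\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $\mathcal M(R)$ be the minimax risk over all models \eqref{eq:model} with the given weights that satisfy $R_{\min}\ge R$, Conditions~\ref{c1} and~\ref{c2}, and a given case of Condition~\ref{c3}. Suppose $p\ge K^2R^2$. If $S(R)\to\infty$ and $S(R)\le8\log n$, then
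\[
\mathcal M(R)=\exp\{-(1+o(1))S(R)/8\}.
\]
Moreover, fix $\epsilon\in(0,1)$ and put
\[
R_*^2=4\bigg(1+\sqrt{1+\frac{\beta p}{2n\log n}}\bigg)\log n .
\]
If $R^2=(1-\epsilon)R_*^2$, then $n\mathcal M(R)\to\infty$. If $R^2\ge(1+\epsilon)R_*^2$ and $M$ is a large enough constant, then Algorithm~\ref{alg:2} has $n\E\cL(\wh z)\to0$ uniformly over the class, so it recovers every label with probability tending to one.
\end{corollary}

For equal weights, $\beta=2K$ and $R_*$ is the Gaussian cutoff of \citet{chenyang}.

\subsection{Limits of the guarantees}

The next proposition shows that three features of our results are needed: the change of algorithm, the remainder in Theorem~\ref{thm:sharp}, and a cap on the contribution of a single coordinate.

\begin{proposition}\label{prop:limits}
Let $K=2$.

(i) There are models, one for each large $p$, with $R_{\min}^2=4p$ that satisfy all the assumptions of \eqref{eq:old} with fixed $c_\lambda$, $c_\Sigma$, $C_g$ and fifth moments, and in which the algorithm of \citet{source} has $\liminf_{n\to\infty}\E\cL(\wh z)\ge cR_{\min}^{-13}$.

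(ii) Let $\log n\ll p\ll n$. There are two models satisfying Conditions~\ref{c1}--\ref{c3}, with $R_{\min}^2=16(p-1)$, that differ only in $g_1$ and such that every procedure has $\E\cL(\wh z)\ge\exp\{-(1+o(1))R_{\min}^2/18\}$ in one of them.

(iii) Let $p=1$. For every $R$ there are two models with $c_\lambda=1/3$ and $R_{\min}=R$ such that every procedure has $\E\cL(\wh z)\ge1/6-2\Phi(-R/2)-o(1)$ in one of them.
\end{proposition}

In part (ii), a procedure that is told $g_1$ can achieve risk at most $\exp(-R_{\min}^2/8)$. So a single unknown transformation can change the exponent far above the exact recovery threshold.

\section{Conclusions and discussions}

Under the latent assumptions of \citet{source}, unknown monotone transformations do not change the separation needed for consistent clustering in any dimension. When $\Gamma$ satisfies Condition~\ref{c3}, they also leave unchanged the exact recovery threshold and the minimax exponent below it.

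We treat $K$, the smallest weight and the covariance bounds as constants, and we do not track the dependence on them. For unstructured $\Gamma$ with $p\gtrsim n$, we obtain the order of the exponent but not its constant. For bounded separation and sparse discriminants, the excess risk bound of \citet{cesme} is more informative than ours. The optimal exponent in the regime of Proposition~\ref{prop:limits}(ii) remains open. We report no numerical experiments.

\section*{Appendix}
\renewcommand\thesubsection{S.\arabic{subsection}}
\renewcommand\theequation{S.\arabic{equation}}
\renewcommand\thelemma{S.\arabic{lemma}}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Proofs of main theorems}

Both algorithms use the data only through comparisons within a coordinate. When analyzing them we may therefore take $X_i=Y_i$. Under Condition~\ref{c2} we also shift each coordinate so that $|\theta_{k\ell}|\le B$. We assume $n\ge C$, since Theorem~\ref{thm:main} is trivial otherwise. The pair $(X,z)$ denotes a new observation, and probabilities involving it are conditional on the training data.

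For features $v_a=m_{z_a}+\eps_a$ on a set $J$ of size $N\in[n/(2M),n]$, let $E$ be the matrix with columns $\eps_a$. Let $\Pi$ be the orthogonal projection onto the span of $m_1,\dots,m_K$, and put $\Delta_{jk}=\|m_j-m_k\|$. The following lemmas are proved in Section~\ref{sec:lem}.

\begin{lemma}\label{lem:coord}
Let $W\sim\cN(0,\Gamma)$ with $\Gamma\preceq\kappa I$ a correlation matrix, and let $\xi_\ell=f_\ell(W_\ell)-\E f_\ell(W_\ell)$ with $f_\ell(W_\ell)$ square integrable. Then $\operatorname{Cov}(\xi)\preceq\kappa\max_\ell\Var(\xi_\ell)I$. If each $f_\ell$ takes values in an interval of length $b$, then $\xi$ is $\kappa b^2/4$-sub-Gaussian.
\end{lemma}

\begin{lemma}\label{lem:noise}
A $1$-sub-Gaussian vector $\xi$ in dimension $d$ satisfies
\begin{equation}\label{eq:chi}
\E e^{u\|\xi\|^2}\le e^{2ud}\qquad(0\le u\le1/4).
\end{equation}
If the $m_k$ are fixed and, given the labels, the $\eps_a$ are independent and $C$-sub-Gaussian, then with probability at least $1-Ce^{-cn}$,
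\begin{equation}\label{eq:reg}
\min_k|\{a\in J:z_a=k\}|\ge\frac{c_\lambda N}2,\quad
\|\Pi E\|_F^2\le Cn,\quad
\|\mathcal H(E^\top(I-\Pi)E)\|\le Cn\omega .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:rank}
Let $m_k=\E\{\wh F(X)\mid z=k\}$. With probability at least $1-Ce^{-cn}$ over $J_1$, we have $c\,r_{jk}\le\Delta_{jk}\le r_{jk}$ for all $j,k$.
\end{lemma}

\begin{lemma}\label{lem:centroid}
Suppose \eqref{eq:reg} holds, labels $\wt z_a$ satisfy $\sum_{a\in J}\Delta_{\wt z_az_a}^2\le Cn\omega$, and $\min_{j\ne k}\Delta_{jk}^2/\omega$ exceeds a large enough constant. Let $\wh C_k$, $N_k$ and $\bar v_k$ be the fitted classes, their sizes and their means. Then $N_k\ge c_\lambda N/4$. For $j\ne k$, the centroid rule assigns $m_k+\eps$ to $j$ only if
\begin{equation}\label{eq:margin}
2\ip\eps{\bar v_j-\bar v_k}\ge\Delta_{jk}^2-C\sqrt\omega\,\Delta_{jk}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:length}
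\|\bar v_j-\bar v_k\|^2\le\Delta_{jk}^2+C\sqrt\omega\,\Delta_{jk}
+\sum_{h\in\{j,k\}}N_h^{-2}\sum_{a\in\wh C_h}\|\eps_a\|^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:cross}
Suppose that for each $t$, with probability at least $1-\delta$, some permutation $\pi_t$ satisfies $\PP\{\pi_t\psi_t(X)\ne z\}\le\varrho$. Then the cross-fitted labels satisfy
\[
\E\cL(\wh z)\le C(\varrho+\delta+e^{-cn}),\qquad
\PP\{\cL(\wh z)>C\sqrt\varrho\}\le C(\delta+1/n).
\]
\end{lemma}

The last two lemmas assume the hypotheses of Theorem~\ref{thm:sharp}. Their $o(\cdot)$ terms are bounded by deterministic sequences, uniformly in all indices.

\begin{lemma}\label{lem:g}
With probability $1-o(1/n)$ over $J_1\cup J_2$, the following holds. Given $z=k$,
\[
\wh g(X)=\vartheta_k+\xi,\qquad\xi=W+\xi'-\xi'',
\]
where $W=X-\theta_k$ and $\vartheta_{j\ell}-\vartheta_{k\ell}=(1+o(1))(\theta_{j\ell}-\theta_{k\ell})$. The vector $\xi$ is $C$-sub-Gaussian, $\xi'$ is $o(1)$-sub-Gaussian, and $\xi''$ is centered with $\|\operatorname{Cov}(\xi'')\|\le C\sqrt{\log n}/n$.
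\end{lemma}

\begin{lemma}\label{lem:cov}
With probability $1-o(1/n)$, after a permutation of the fitted labels,
$\sum_{a\in J_3\cup J_4}R_{\wt z_az_a}^2=o(n\omega)$ and $\|\wh\Gamma-\Gamma\|=o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_0$ be a large constant. If $r_{\min}^2<C_0\omega$, then $S_0\le\min(r_{\min}^2,nr_{\min}^4/p)$ is bounded and there is nothing to prove. Otherwise, we show that with probability at least $1-Ce^{-cn}$, after a permutation of the fitted labels,
\begin{equation}\label{eq:claim}
\sum_{a\in J_2}r_{\wt z_az_a}^2\le Cn\omega,\qquad
\PP\{\psi^{(0)}(X)=j\mid z=k\}\le\exp\Big(-\frac{c\,r_{jk}^4}{r_{jk}^2+p/n}\Big)\quad(j\ne k).
\end{equation}
Lemma~\ref{lem:cross} with $\varrho=Ke^{-cS_0}$ then gives the two bounds, and \eqref{eq:equiv} gives the last assertion.

Condition on $J_1$ and on the event in Lemma~\ref{lem:rank}. Write $U_a=m_{z_a}+\eps_a$ and $N=|J_2|$. By Lemma~\ref{lem:coord}, the $\eps_a$ are $\kappa/4$-sub-Gaussian given the labels, so we may assume \eqref{eq:reg}.

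\emph{Step 1: the Gram matrix.} Put $\delta=\sqrt{\kappa Np}$. The vectors $U_b$ and $m_k$ have norm at most $\sqrt p$. Hence, outside an event of probability $CN^2e^{-2N}$, we have $|\ip{\eps_a}{U_b}|\le\delta$ and $|\ip{\eps_a}{m_k}|\le\delta$ for all $a\ne b$ and all $k$. It follows that
\[
|G_{ab}-\ip{m_{z_a}}{m_{z_b}}|\le2\delta\qquad(a\ne b).
\]
Comparing $a'$ with another member of the cluster of $a$ gives $\max_{i\ne a,a'}|G_{ai}-G_{a'i}|\le4\delta$. Choose $i\notin\{a,a'\}$ with $z_i=z_a$. Then
\[
\big|G_{aa'}-\|m_{z_a}\|^2\big|\le|G_{aa'}-G_{a'i}|+|G_{a'i}-G_{ai}|+\big|G_{ai}-\|m_{z_a}\|^2\big|\le10\delta .
\]
Also $\big|\|\Pi U_a\|^2-\|m_{z_a}\|^2\big|\le2\delta+Cn$. Let $G_0$ be the Gram matrix of the vectors $\Pi U_a$. Off the diagonal, $G-G_0$ equals $E^\top(I-\Pi)E$. Therefore $\|G-G_0\|\le Cn\omega$.

\emph{Step 2: the embedding.} Put $\wh G=\wh V\wh D^2\wh V^\top$. The matrix $G_0$ is positive semidefinite of rank at most $K$. By Weyl's inequality, every eigenvalue discarded in forming $\wh G$ has modulus at most $\|G-G_0\|$. So $\wh G-G_0$ has norm at most $2\|G-G_0\|$ and rank at most $2K$. For positive semidefinite matrices, $\|A_1^{1/2}-A_2^{1/2}\|_F^2\le\|A_1-A_2\|_*$ \citep[Lemma 4.1]{powers}. Hence $\|\wh G^{1/2}-G_0^{1/2}\|_F^2\le Cn\omega$.

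The columns of $G_0^{1/2}$ have Gram matrix $G_0$. They therefore equal $T\Pi U_a$ for some linear isometry $T$ from the range of $\Pi$ into $\mathbb R^N$. By \eqref{eq:reg}, the columns $x_a$ of $\wh G^{1/2}$ satisfy
\begin{equation}\label{eq:embed}
\sum_a\|x_a-Tm_{z_a}\|^2\le Cn\omega .
\end{equation}
For large $C_0$, this forces $\wh D\ne0$.

\emph{Step 3: $K$-means.} We use the usual perturbation argument \citep[see][]{lei}. The $x_a$ are isometric to the rows of $\wh V\wh D$. Self-normalization multiplies the coordinates of those rows by factors whose squares have ratio at most $1+1/\alpha$. So $\wt z$ solves $K$-means for the $x_a$ within a factor $\nu(1+1/\alpha)$. Let $\bar x_h$ be its centroids. Then \eqref{eq:embed} and the triangle inequality give
\[
\sum_a\|\bar x_{\wt z_a}-Tm_{z_a}\|^2\le Cn\omega .
\]
Every true cluster has at least $c_\lambda N/2$ members, so every $Tm_k$ is within $C\sqrt\omega$ of some centroid. For large $C_0$ these $K$ centroids are distinct. Relabel them so that $\|\bar x_k-Tm_k\|\le C\sqrt\omega$. The triangle inequality now gives $\sum_a\Delta_{\wt z_az_a}^2\le Cn\omega$. By Lemma~\ref{lem:rank}, this proves the first part of \eqref{eq:claim}.

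\emph{Step 4: the rule.} Apply Lemma~\ref{lem:centroid}. The right side of \eqref{eq:margin} is at least $\Delta_{jk}^2/2$. Since $\|\eps_a\|^2\le p$, the right side of \eqref{eq:length} is at most $2\Delta_{jk}^2+Cp/n$. The noise of a new observation is $\kappa/4$-sub-Gaussian and independent of $J_2$. The Chernoff bound and Lemma~\ref{lem:rank} give the second part of \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Since $S\le\min(R_{\min}^2,nR_{\min}^4/p)$, we have $R_{\min}^2/\omega\to\infty$. By \eqref{eq:equiv}, also $p\to\infty$.

Condition on $J_1,J_2,J_3$, on the event in Lemma~\ref{lem:g}, and on $\|\wh\Gamma-\Gamma\|=o(1)$. The features on $J_4$ are $v_a=m_{z_a}+\eps_a$, with $m_k=\wh\Gamma^{-1/2}\vartheta_k$ and $\eps_a=\wh\Gamma^{-1/2}\xi_a$. The eigenvalues of $\Gamma$ lie in $[1/\kappa,\kappa]$, so $\Delta_{jk}=(1+o(1))R_{jk}$. By Lemmas~\ref{lem:noise} and~\ref{lem:cov}, Lemma~\ref{lem:centroid} applies outside an event of total probability $o(1/n)$, and only $o(n)$ labels on $J_4$ are wrong. By Hoeffding's inequality we may also assume that
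\[
N_h=(1+o(1))\lambda_h(1-5/M)n\qquad(h\le K).
\]

Next we bound the last term of \eqref{eq:length}. Put $\zeta_a=(\|\eps_a\|^2/p-1)_+$. Lemma~\ref{lem:g} gives $\E\|\eps_a-\Gamma^{-1/2}W_a\|^2=o(p)$, and $\|\Gamma^{-1/2}W_a\|^2$ is $\chi_p^2$. Hence $\E\zeta_a=o(1)$. By \eqref{eq:chi}, $\E e^{c\zeta_a}\le C$. The $\zeta_a$ are independent, so Bernstein's inequality gives $\sum_a\zeta_a=o(n)$ with probability at least $1-e^{-c\sqrt n}$. On this event, $\sum_{a\in\wh C_h}\|\eps_a\|^2\le(1+o(1))pN_h$, and so
\[
\|\bar v_j-\bar v_k\|^2\le(1+o(1))\Big\{R_{jk}^2+\frac{(\lambda_j^{-1}+\lambda_k^{-1})\,p}{(1-5/M)n}\Big\}.
\]

By \eqref{eq:margin}, a new observation from cluster $k$ can be assigned to $j$ only if $\bar v_j\ne\bar v_k$ and
\[
\ip w{W+\xi'}-\ip w{\xi''}\ge x_n:=(1-o(1))\sqrt{S_M}/2,
\qquad w=\wh\Gamma^{-1/2}\frac{\bar v_j-\bar v_k}{\|\bar v_j-\bar v_k\|}.
\]
Here $w^\top\Gamma w=1+o(1)$ and $\|w\|\le C$. By H\"older's inequality, the sum of a $\sigma_1^2$-sub-Gaussian and a $\sigma_2^2$-sub-Gaussian variable is $(\sigma_1+\sigma_2)^2$-sub-Gaussian, whatever their dependence. So $\ip w{W+\xi'}$ is $(1+o(1))$-sub-Gaussian.

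Put $\eta=(\log n)^{-1/8}$. Apply the Chernoff bound to $\ip w{W+\xi'}$ at level $(1-\eta)x_n$, and Chebyshev's inequality to $\ip w{\xi''}$ at level $\eta x_n$. The error probability is at most
\[
\exp\{-(1-o(1))S_M/8\}+\frac{C(\log n)^{3/4}}{nS_M}.
\]
If $S_M\ge\log n$, the second term is $o(1/n)$. Otherwise it is at most $n^{-1/8}\le e^{-S_M/8}$ for large $n$. Summing over $j$ and applying Lemma~\ref{lem:cross} proves the bound. Finally, $p=o(nR_{\min}^2)$ implies $S_M=(1-o(1))R_{\min}^2$.
\end{proof}

\subsection{Proofs of lower bounds}

We use the following reduction. Put a prior on models that share the same weights. Let $e^*$ be the smallest probability of error in predicting $z_1$ from $(X_1,\dots,X_n,z_2,\dots,z_n)$. Then, on average over the prior, every procedure satisfies
\begin{equation}\label{eq:reduce}
\E\cL(\wh z)\ge(c_\lambda/8)\,e^*-Ce^{-cn}.
\end{equation}
To see this, let $\pi_i$ be a permutation that best matches $\wh z$ to the true labels off index $i$, and predict $z_i$ by $\pi_i(\wh z_i)$. Suppose all clusters have size at least $c_\lambda n/2$ and $\cL(\wh z)\le c_\lambda/8$. Every permutation other than the optimal one then makes at least $3c_\lambda n/8$ errors. So, for $n\ge C$, every $\pi_i$ is the optimal permutation. Whenever the clusters are this large, it follows that $n^{-1}\sum_i1\{\pi_i(\wh z_i)\ne z_i\}\le8\cL(\wh z)/c_\lambda$. By exchangeability, each indicator has mean at least $e^*$. This proves \eqref{eq:reduce}.

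\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a point prior, testing the closest pair of clusters gives $e^*\ge2c_\lambda\Phi(-R_{\min}/2)$. This proves (i).

For (ii) with $p\le n$, apply (i) to $\theta_k=kR\mathbf 1/\sqrt p$. Then use $R^2\le S(R)+\beta$ and $\Phi(-x)\ge ce^{-x^2/2}/(1+x)$.

Now let $p>n$, and let the pair $(1,2)$ attain $\beta$. Put $\rho=\lambda_2/(\lambda_1+\lambda_2)$ and $t^2=(1+n^{-1/4})R^2/p$. The assumption $S(R)=O(\log n)$ gives
\begin{equation}\label{eq:t}
pt^4\le C(\log n)^2/n .
\end{equation}
Draw $v\sim\cN(0,t^2I)$. Set $\theta_1=\rho v$, $\theta_2=-(1-\rho)v$ and $\theta_k=kR\mathbf 1/\sqrt p$ for $k\ge3$. With probability at least $1-e^{-c\sqrt n}$, we have $R\le\|v\|\le2R$ and $\|v\|_\infty\le1/2$. For large $n$, the model then lies in $\mathcal G(R)$.

Let $n_k$ count the label $k$ among observations $2,\dots,n$, and put $m=\rho^2n_1+(1-\rho)^2n_2$. Then $m=(1+o_P(1))n/\beta$. Given those labeled observations, $v$ is Gaussian with some mean $\wh v$ and covariance $t^2(1+mt^2)^{-1}I$. Given the labels alone, $\wh v\sim\cN(0,mt^4(1+mt^2)^{-1}I)$. Hence
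\[
\|\wh v\|^2=(1+o_P(1))\frac{(pt^2)^2}{pt^2+p/m}=(1+o_P(1))S(R).
\]

Under $z_1=1$ and $z_1=2$, the conditional laws $P_1,P_2$ of $X_1$ are Gaussian with means $\rho\wh v$ and $-(1-\rho)\wh v$. Each has covariance $(1+u)I$ for some $u\in[0,t^2]$. Let $Q_1,Q_2$ have the same means and covariance $I$. Under $Q_k$, the squared distance $\chi$ to the mean exceeds $p-2\sqrt p\,n^{1/4}$ with probability at least $1-e^{-\sqrt n}$. On that event, by \eqref{eq:t},
\[
\log\frac{dP_k}{dQ_k}=-\frac p2\log(1+u)+\frac{u\chi}{2(1+u)}\ge-\frac{pu^2}2-u\sqrt p\,n^{1/4}=-o(1).
\]
So $P_k(A)\ge\{Q_k(A)-e^{-\sqrt n}\}/2$ for every event $A$. Since $Q_1(A)+Q_2(A^c)\ge2\Phi(-\|\wh v\|/2)$, we get $e^*\ge c_\lambda\{\E\Phi(-\|\wh v\|/2)-e^{-\sqrt n}\}$. Apply \eqref{eq:reduce} and subtract the prior mass outside $\mathcal G(R)$. The remainders are negligible because $S(R)=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
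The class contains $\mathcal G(R)$, so Theorem~\ref{thm:lower}(ii) applies. Each member has $S\ge S(R)$. Theorem~\ref{thm:sharp} holds along every sequence of models, so it gives
\[
\mathcal M(R)\le\exp\{-(1-5/M-o(1))S(R)/8\}+o(1/n)
\]
for every fixed $M\ge6$, with the bound attained by Algorithm~\ref{alg:2}. Letting $M$ be arbitrarily large proves the first claim. The others follow because $S(R_*)=8\log n$ and $S(R)/R^2$ increases with $R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) Take equal weights, $\Gamma=I$, $\theta_1=-\theta_2=\mathbf 1$ and $X_\ell=h(Y_\ell)$ with $h(y)=ye^{y^2/12}$. The normalized latent vector is $Y/\sqrt2$, so $c_\Sigma=2$. We have $\E|X_\ell|^5<\infty$, $\E h'(Y_\ell)^2<\infty$ and $h'\ge1$. The constant $C_g^2$ is the largest within-cluster mean of $h'^2$ divided by the square of an infimum of Gaussian averages of $h'$. It is therefore finite and independent of $p$. The separation assumed in \citet{source}, $R_{\min}\ge8c_\lambda^{-1/2}KC_gc_\Sigma$, holds for large $p$.

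Their embedding of $X_i$ is $(\wh D^2+\alpha\|\wh D\|^2I)^{-1/2}\wh U^\top X_i$, where $\wh D$ and $\wh U$ hold the leading singular values and left singular vectors of the data matrix. Assigning points to the nearer of two centers thus splits the sample by a halfspace. Halfspaces form a VC class. So, as $n\to\infty$ with $p$ fixed, it suffices to bound from below the population error of every halfspace.

Constant rules have error $1/2$. Otherwise, write the rule as ``label $1$ if $w^\top x>b$'', with $\|w\|_\infty=|w_\ell|=1$. In either cluster, $\sum_{\ell'\ne\ell}|X_{\ell'}|\le Cp$ with probability at least $1/2$, independently of $X_\ell$. Hence, in either cluster, $w^\top X$ takes each sign with probability at least
\[
\tfrac12\Phi\big(-1-\sqrt{12\log(Cp)}\big)\ge cp^{-13/2}.
\]
If $b\ge0$, a negative sign in cluster $1$ is an error. If $b<0$, a positive sign in cluster $2$ is an error. Since $R_{\min}^2=4p$, the claim follows.

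(ii) Put $a=\sqrt{p-1}$ and $u=(0,1,\dots,1)^\top/a$, and let $e_1$ be the first basis vector. Take equal weights, $\theta_2=-\theta_1=au$ and $\Gamma=I+(\sqrt3/2)(e_1u^\top+ue_1^\top)$. The conditions hold with $\kappa=8$ and $B=2$, and $R_{\min}^2=16a^2$. In the first model, $X=Y$. In the second, the first coordinate is passed through
\[
h(y)=\min(y,T)+(y-T)_+/a,\qquad T=\sqrt{2\log n}=o(a).
\]
Give each model prior mass $1/2$. The two laws of the other $n-1$ labeled observations agree on the event that all their first coordinates are at most $T$. This event has probability at least $1/2$. Hence $e^*\ge\frac18\int\min(f,f')$, where $f$ is the density of cluster $2$ in the first model and $f'$ that of cluster $1$ in the second.

The component of $X$ orthogonal to $e_1$ and $u$ is independent of the rest and has the same law under $f$ and $f'$. The pair $(e_1^\top W,u^\top W)$ has density proportional to $\exp\{-2(x^2-\sqrt3xy+y^2)\}$. Consider the rectangle
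\[
e_1^\top X\in h\big([2a/\sqrt3,\,2a/\sqrt3+1]\big),\qquad u^\top X\in[a/3,\,a/3+1],
\]
which has area $1/a$. On it, the noise pair equals $(0,-2a/3)+o(a)$ under $f$, and $(2a/\sqrt3,4a/3)+O(1)$ under $f'$. Both planar densities therefore equal $\exp\{-(8/9+o(1))a^2\}$. Since $8a^2/9=R_{\min}^2/18=o(n)$, \eqref{eq:reduce} gives the claim.

(iii) Take $\theta_1=0$ and $\theta_2=R$, with weights $(1/3,2/3)$ in one model and $(2/3,1/3)$ in the other. Choose the transformations so that $X$ is standard normal in both. In each model, thresholding $X$ at $\Phi^{-1}(\lambda_1)$ makes the two kinds of error with equal probability, and one of them has probability at most $\Phi(-R/2)$. The two threshold partitions are at distance $1/3+o_P(1)$. By the triangle inequality, the two risks sum to at least $1/3-4\Phi(-R/2)-o(1)$.
\end{proof}

\subsection{Proofs of technical lemmas}\label{sec:lem}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
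Since $\Gamma\preceq\kappa I$ has unit diagonal, Theorem 1(i) of \citet{cdp} gives
\[
\E\prod_\ell\varphi_\ell(W_\ell)\le\prod_\ell\{\E\varphi_\ell(W_\ell)^\kappa\}^{1/\kappa}
\]
for all nonnegative measurable $\varphi_\ell$. Take $\varphi_\ell(W_\ell)=e^{w_\ell\xi_\ell}$. Hoeffding's lemma gives the sub-Gaussian bound. For bounded $f_\ell$, comparing second-order terms as $w\to0$ gives $\Var\ip w\xi\le\kappa\sum_\ell w_\ell^2\Var(\xi_\ell)$. Approximation in $L^2$ removes the boundedness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $Z\sim\cN(0,I_d)$ be independent of $\xi$. Then
\[
\E e^{u\|\xi\|^2}=\E e^{\sqrt{2u}\ip Z\xi}\le\E e^{u\|Z\|^2}=(1-2u)^{-d/2}\le e^{2ud}.
\]
The first part of \eqref{eq:reg} is Hoeffding's inequality. Now condition on the labels and rescale so that the $\eps_a$ are $1$-sub-Gaussian. The second part follows from \eqref{eq:chi} with $d=KN$.

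For the third part, put $\eps_a^\perp=(I-\Pi)\eps_a$. Fix a unit vector $x$ and let $Q=\sum_{a\ne b}x_ax_b\ip{\eps_a^\perp}{\eps_b^\perp}$. For $A\subset J$, put $\xi_A=\sum_{a\in A}x_a\eps_a^\perp$. The vectors $\xi_A$ and $\xi_{J\setminus A}$ are independent and $1$-sub-Gaussian, and $Q$ is the average of $4\ip{\xi_A}{\xi_{J\setminus A}}$ over all $A$. By Jensen's inequality and \eqref{eq:chi},
\[
\E e^{uQ}\le\max_A\E e^{8u^2\|\xi_A\|^2}\le e^{16u^2p}\qquad(|u|\le1/6).
\]
With $u=\min(1/6,\sqrt{N/p})$, this gives $\PP(|Q|>20N/u)\le2e^{-4N}$. A union bound over a $1/4$-net of size $9^N$ bounds the operator norm by $40N/u\le Cn\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We have $m_{k\ell}=|J_1|^{-1}\sum_{a\in J_1}\Phi(\theta_{k\ell}-Y_{a\ell})$. Put $\delta_\ell=\min(|\theta_{j\ell}-\theta_{k\ell}|,1)$. The terms $\Phi(\theta_{j\ell}-Y_{a\ell})-\Phi(\theta_{k\ell}-Y_{a\ell})$ have modulus at most $\delta_\ell$, which gives the upper bound.

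For fixed $\ell$, these terms all have the same sign. Those with $z_a=k$ and $|W_{a\ell}|\le1$ have modulus at least $\phi(2)\delta_\ell$. Assume $r_{jk}>0$ and apply Jensen's inequality with the weights $\delta_\ell^2/r_{jk}^2$:
\[
\Delta_{jk}\ge\frac{\phi(2)r_{jk}}{|J_1|}\sum_{a\in J_1}1\{z_a=k\}\sum_\ell\frac{\delta_\ell^2}{r_{jk}^2}1\{|W_{a\ell}|\le1\}.
\]
The summands over $a$ are independent, lie in $[0,1]$ and have mean at least $2c_\lambda/3$. Hoeffding's inequality and a union bound over $j,k$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:centroid}]
At most $Cn\omega/\min_{j\ne k}\Delta_{jk}^2\le c_\lambda N/4$ labels are wrong, so $N_h\ge c_\lambda N/4$. For $a\in\wh C_h$, write $v_a=m_h+u_a+\eps_a^\perp$, where $u_a=m_{z_a}-m_h+\Pi\eps_a$ lies in the range of $\Pi$. Then $\sum_a\|u_a\|^2\le Cn\omega$, so the class means satisfy $\|\bar u_h\|\le C\sqrt\omega$. By orthogonality,
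\[
d_h(m_k)=\Delta_{hk}^2+2\ip{m_h-m_k}{\bar u_h}
+\frac{\sum_{a\ne b\in\wh C_h}(\ip{u_a}{u_b}+\ip{\eps_a^\perp}{\eps_b^\perp})}{N_h(N_h-1)}.
\]
The last term has modulus at most $C\omega$, by \eqref{eq:reg} and $2|\ip{u_a}{u_b}|\le\|u_a\|^2+\|u_b\|^2$. Hence $d_j(m_k)-d_k(m_k)\ge\Delta_{jk}^2-C\sqrt\omega\Delta_{jk}$. Replacing $m_k$ by $m_k+\eps$ lowers this difference by exactly $2\ip\eps{\bar v_j-\bar v_k}$. This proves \eqref{eq:margin}.

With $w=\mathbf 1_{\wh C_j}/N_j-\mathbf 1_{\wh C_k}/N_k$,
\[
\|\bar v_j-\bar v_k\|^2=\|m_j-m_k+\bar u_j-\bar u_k\|^2+\sum_aw_a^2\|\eps_a^\perp\|^2+w^\top\mathcal H(E^\top(I-\Pi)E)w .
\]
Since $\|w\|^2\le C/n$, this gives \eqref{eq:length}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
We may assume $0<\varrho\le c_\lambda/20$. Given training data for which $\pi_t$ exists, the errors of $\pi_t\psi_t$ on $I_t\cup I_M$ are independent, each with probability at most $\varrho$. Let $e_t$ count them, and put $e_t=0$ for other training data.

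Outside an event of probability $C(\delta+e^{-cn})$, all the $\pi_t$ exist, each cluster fills at least a fraction $c_\lambda/2$ of $I_M$, and each $\pi_t\psi_t$ errs on at most a fraction $c_\lambda/10$ of $I_M$. Then $\pi_1^{-1}\pi_t\psi_t$ disagrees with $\psi_1$ on at most a fraction $c_\lambda/5$ of $I_M$. Every other relabeling of $\psi_t$ disagrees on at least a fraction $3c_\lambda/10$. So the alignment is correct, and $n\cL(\wh z)\le\sum_te_t$. Finally, $\E e_t\le n\varrho$, and Chebyshev's inequality gives $\PP(e_t>2n\sqrt\varrho)\le1/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
Let $H_\ell(y)=\sum_k\lambda_k\Phi(y-\theta_{k\ell})$ and $\Lambda_\ell=\logit H_\ell$, where $\logit u=\log\{u/(1-u)\}$. The ratio $\phi/\Phi$ is decreasing. So, for $y\le0$, we have $\Lambda_\ell'\ge H_\ell'/H_\ell\ge\phi(B)/\Phi(B)$. The symmetric argument applies for $y\ge0$. Thus
\begin{equation}\label{eq:logit}
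\Lambda_\ell'(y)\ge\phi(B)\qquad\text{for all }y.
\end{equation}

\emph{Step 1: the quantile function.} By the Dvoretzky--Kiefer--Wolfowitz inequality, outside an event of probability $2Kp\,e^{-c\sqrt n}$,
\[
\sup_{k,\ell,y}\Big||J_2|^{-1}\sum_{a\in J_2}1\{z_a=k,\,Y_{a\ell}\le y\}-\lambda_k\Phi(y-\theta_{k\ell})\Big|\le n^{-1/4}.
\]
By \eqref{eq:claim}, replacing $z_a$ by $\wt z_a$ changes the left side by at most $C\omega/r_{\min}^2=o(1)$. The sample median $b_\ell$ satisfies $H_\ell(b_\ell)=1/2+o(1)$, so $|b_\ell|\le B+1$. It follows that $\Phi(\wh\theta_{k\ell})=\Phi(\theta_{k\ell}-b_\ell)+o(1)$, with a bounded argument on the right. Hence, for a deterministic $\eta\to0$,
\[
|\wh\theta_{k\ell}+b_\ell-\theta_{k\ell}|\le\eta,\qquad|\log(\wh\lambda_k/\lambda_k)|\le\eta .
\]
Comparing $\wh H_\ell$ and $1-\wh H_\ell$ with their population versions, term by term, gives
\[
\Lambda_\ell(y-\eta)-2\eta\le\logit\wh H_\ell(y-b_\ell)\le\Lambda_\ell(y+\eta)+2\eta .
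\]
By \eqref{eq:logit}, $|\wh H_\ell^{-1}(u)+b_\ell-H_\ell^{-1}(u)|\le C\eta$ for every $u\in(0,1)$.

\emph{Step 2: the ranks.} Let $y_\ell^-=H_\ell^{-1}(\tau)$ and $y_\ell^+=H_\ell^{-1}(1-\tau)$, and let $[y]_\ell$ be $y$ clipped to $[y_\ell^-,y_\ell^+]$. Put $\eta'=(\log n)^{-1/8}$. Take a grid of $O(\log^2n)$ points in this interval, including its endpoints, along which $\Lambda_\ell$ has increments at most $\eta'$.

At a grid point, the multiplicative Chernoff bound puts both $\wh F_\ell/H_\ell$ and $(1-\wh F_\ell)/(1-H_\ell)$ in $[e^{-\eta'},e^{\eta'}]$, except with probability $4e^{-c\eta'^2n\tau}=4e^{-c(\log n)^{5/4}}$. As $p$ is at most polynomial in $n$, the union over grid points and coordinates has probability $o(1/n)$. Outside it, monotonicity and clipping give
\[
|\logit\wh F_\ell^{\,\tau}(y)-\Lambda_\ell([y]_\ell)|\le3\eta'\qquad\text{for all }y,\ell .
\]
Combining this with \eqref{eq:logit} and Step 1,
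\[
\wh g_\ell(y)+b_\ell=[y]_\ell+e_\ell(y),\qquad\sup_{\ell,y}|e_\ell(y)|\le C(\eta+\eta')=o(1).
\]

\emph{Step 3: the decomposition.} Put $t_\ell(y)=y-[y]_\ell$. Given $z=k$, let $\vartheta_k$ be the mean of $\wh g(X)$, and let $\xi'$ and $\xi''$ be the centered versions of $(e_\ell(X_\ell))_\ell$ and $(t_\ell(X_\ell))_\ell$. Lemma~\ref{lem:coord} shows that $\xi'$ is $o(1)$-sub-Gaussian. The vector $W-\xi''$ is a centered $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector. It is therefore $\kappa$-sub-Gaussian \citep[Theorem 5.5]{blm}, and so $\xi$ is $C$-sub-Gaussian.

For large $n$, $y_\ell^+\ge\Phi^{-1}(1-\tau)-B\ge B+\sqrt{\log n}$. Since $\Phi(-x-u)\le e^{-xu}\Phi(-x)$ for $x,u\ge0$, we get
\[
1-H_\ell(y_\ell^++u)\le\tau e^{-u\sqrt{\log n}}\qquad(u\ge0).
\]
The lower tail is treated in the same way. Integrating gives $\E\{t_\ell(X_\ell)^2\mid z=k\}\le4\tau/(c_\lambda\log n)$. Lemma~\ref{lem:coord} now yields the bound on $\operatorname{Cov}(\xi'')$.

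Finally, $\vartheta_{k\ell}+b_\ell=\theta_{k\ell}+f_\ell(\theta_{k\ell})$, where $f_\ell(x)=\E(e_\ell-t_\ell)(x+Z)$ and $Z\sim\cN(0,1)$. For $|x|\le B$,
\[
|f_\ell'(x)|=|\E\{Z\,(e_\ell-t_\ell)(x+Z)\}|\le\sup|e_\ell|+\{\E(|Z|-\sqrt{\log n})_+^2\}^{1/2}=o(1).
\]
The mean value theorem gives the claim about $\vartheta_{j\ell}-\vartheta_{k\ell}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Condition on $J_1,J_2$, on \eqref{eq:claim} and on the event in Lemma~\ref{lem:g}. For $x\ge\sqrt{p/n}$ we have $x^2/(x+p/n)\ge x/\omega$. So \eqref{eq:claim} and \eqref{eq:equiv} give $\PP(\wt z_a=j\mid z_a=k)\le e^{-2c_1R_{jk}^2/\omega}$ on $J_3\cup J_4$, for a constant $c_1>0$. Therefore
\[
\E\exp(c_1R_{\wt z_az_a}^2/\omega)\le1+Ke^{-c_1R_{\min}^2/\omega}=1+o(1).
\]
By independence and Markov's inequality, $\sum_aR_{\wt z_az_a}^2=o(n\omega)$ with probability at least $1-e^{-\sqrt n}$. In particular, $o(n)$ labels are wrong.

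Put $N=|J_3|$. Let $P$ and $\wt P$ project $\mathbb R^N$ onto the spans of the true and fitted class indicators. All true classes have size at least $c_\lambda N/2$ with probability $1-Ce^{-cn}$, and then $\|\wt P-P\|=o(1)$.

Let $A$ be the set of all coordinates in case (a), and any set of at most two coordinates in case (b). Let $\Xi$ and $D$ have columns $\xi_a$ and $\vartheta_{z_a}-\vartheta_{\wt z_a}$, $a\in J_3$, restricted to $A$. Then
\[
\wt\Gamma_{AA}=N^{-1}(\Xi+\Xi_1)(\Xi+\Xi_1)^\top,\qquad
\Xi_1=D(I-\wt P)-\Xi P-\Xi(\wt P-P).
\]
We have $\|D\|_F^2=o(n)$. In case (a) this holds because $\omega\le2$. In case (b) it holds because $D$ has $o(n)$ nonzero entries, each bounded by $2B$.

The columns of $\Xi$ are independent, identically distributed and $C$-sub-Gaussian. By Lemma~\ref{lem:g}, their covariance is within $o(1)$ of $\Gamma_{AA}$ in operator norm. For such vectors in dimension $d\le N$, the sample second moment matrix is within $C(\sqrt{d/N}+u)$ of its mean, except with probability $Ce^{-cNu^2}$, for $u\le1$ \citep[Theorem 6.5]{wainwright}. Taking $u=n^{-1/4}$ gives $\|N^{-1}\Xi\Xi^\top-\Gamma_{AA}\|=o(1)$. Also, \eqref{eq:chi} applied given the true labels yields $\|\Xi P\|_F^2\le C(|A|+\sqrt n)=o(n)$, except with probability $e^{-\sqrt n}$. Hence $\|\Xi_1\|=o(\sqrt n)$ and $\|\wt\Gamma_{AA}-\Gamma_{AA}\|=o(1)$. This settles case (a).

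In case (b), a union bound over $A$ gives $\eta:=\max_{\ell,\ell'}|\wt\Gamma_{\ell\ell'}-\Gamma_{\ell\ell'}|=o(1)$ with probability $1-o(1/n)$. Soft-thresholding at level $\eta$ produces entries no larger in modulus than those of $\Gamma$. So the selected level is at most $\eta$, and the entries of $\wh\Gamma-\Gamma$ are bounded by $2\eta$. Both matrices are symmetric and satisfy the sparsity constraint. Hence
\[
\|\wh\Gamma-\Gamma\|\le\max_\ell\sum_{\ell'}|\wh\Gamma_{\ell\ell'}-\Gamma_{\ell\ell'}|\le2s(2\eta)^{1-q}=o(1).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Abbe et al.(2022)]{abbe} Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. \emph{Ann. Statist.} 50.
\bibitem[arXiv:2612.33677(2026)]{sharp} arXiv:2612.33677 (2026). Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. Preprint.
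\bibitem[Bickel and Levina(2008)]{bickel} Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Ann. Statist.} 36.
\bibitem[Bilgrau et al.(2016)]{bilgrau} Bilgrau, A. E., Eriksen, P. S., Rasmussen, J. G., Johnsen, H. E., Dybk{\ae}r, K. and B{\o}gsted, M. (2016). GMCM: Unsupervised clustering and meta-analysis using Gaussian mixture copula models. \emph{J. Stat. Softw.} 70(2).
\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Bunea et al.(2016)]{bunea} Bunea, F., Giraud, C., Royer, M. and Verzelen, N. (2016). PECOK: a convex optimization approach to variable clustering. Preprint.
\bibitem[Cape et al.(2024)]{cape} Cape, J., Yu, X. and Liao, J. Z. (2024). Robust spectral clustering with rank statistics. arXiv:2408.10136.
\bibitem[Chen et al.(2015)]{cdp} Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280. arXiv:1306.2410.
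\bibitem[Chen and Yang(2021)]{chenyang} Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Trans. Inform. Theory} 67.
\bibitem[Chen and Zhang(2021)]{chenzhang} Chen, X. and Zhang, A. Y. (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.
\bibitem[Davis et al.(2021)]{davis} Davis, D., D\'iaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
\bibitem[Gao et al.(2017)]{gao} Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. \emph{J. Mach. Learn. Res.} 18.
\bibitem[Giraud and Verzelen(2019)]{giraud} Giraud, C. and Verzelen, N. (2019). Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Math. Stat. Learn.} 1.
\bibitem[Huang and Gu(2025)]{huanggu} Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580.
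\bibitem[Lei and Rinaldo(2015)]{lei} Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43.
\bibitem[Liu et al.(2009)]{liu} Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. \emph{J. Mach. Learn. Res.} 10.
\bibitem[L\"offler et al.(2021)]{loffler} L\"offler, M., Zhang, A. Y. and Zhou, H. H. (2021). Optimality of spectral clustering in the Gaussian mixture model. \emph{Ann. Statist.} 49.
\bibitem[Lu and Zhou(2016)]{lu} Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.
\bibitem[Ndaoud(2022)]{ndaoud} Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.} 50.
\bibitem[Powers and St{\o}rmer(1970)]{powers} Powers, R. T. and St{\o}rmer, E. (1970). Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16.
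\bibitem[Royer(2017)]{royer} Royer, M. (2017). Adaptive clustering through semidefinite programming. arXiv:1705.06615.
\bibitem[Wainwright(2019)]{wainwright} Wainwright, M. J. (2019). \emph{High-Dimensional Statistics}. Cambridge University Press.
\bibitem[Zhang and Zhou(2024)]{loo} Zhang, A. Y. and Zhou, H. H. (2024). Leave-one-out singular subspace perturbation analysis for spectral clustering. \emph{Ann. Statist.} 52.
\bibitem[Zhang et al.(2026a)]{source} Zhang, L., Wang, B., Zhou, W. and Zou, H. (2026a). On the consistency of spectral clustering under generalized Gaussian mixture models. arXiv:2610.33944.
\bibitem[Zhang et al.(2026b)]{cesme} Zhang, L., Wang, B., Wang, L., Zhou, W. and Zou, H. (2026b). A latent semiparametric mixture model for robust heterogeneity learning in high dimensions. arXiv:2611.15827.
\end{thebibliography}

\end{document}
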